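# The Efficient Influence Curve for Dynamic Treatment Effects under Functional Longitudinal Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

For functional longitudinal data, the effect of a dynamic treatment regime is expressed as a limit of discrete-time g-formulas. Ying (2024b) obtained its efficient influence curve under two hypotheses: that differentiation commutes with refinement of the time grid, and that the grid influence curves converge weakly in $L^2$. We derive both from moment conditions at the true law, for prespecified, natural-value and incremental regimes. The tool is an expansion of the g-formula whose remainder is uniform in the number of time points. Along bounded submodels, the interchange holds if the grid influence curves are bounded in some $L^p$, $p>1$, or if the weights $Q$ make $Q\sqrt{\log^+ Q}$ uniformly integrable. Both conditions are sharp. Under sequential randomization, the decomposition of scores into treatment and covariate parts converges on arbitrary path spaces. This gives strong convergence for prespecified regimes, and a separate argument gives a closed form for incremental regimes.

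## 1 Introduction

Intensive care records and glucose monitors follow treatments and confounders continuously. Such functional longitudinal data (FLD) can contain infinitely many rounds of treatment–confounder feedback, and they have no likelihood that factors over finitely many visits. Ying (2024a, 2024b, 2025) therefore applies the g-formula of Robins (1986) on a time grid and lets the mesh tend to zero.

Efficiency theory for this limit requires its derivative with respect to the observed law. Theorem 5 of Ying (2024b) finds the efficient influence curve (EIC) under two hypotheses:

- **(H1)** The derivative along a submodel can be interchanged with the limit over grids.
- **(H2)** The grid influence curves converge weakly in $L^2$.

These contain most of the conclusion. The sufficient condition offered in that paper is a stronger hypothesis of the same kind, namely $L^2$ convergence uniformly along every submodel. The difficulty is that the usual remainder of the g-formula has one term per time point, and the number of time points diverges.

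We proceed in four steps.

1. We bound the remainder uniformly over all grids (Theorem 1).
2. We deduce the EIC without assuming (H1) or (H2), and characterize when it exists (Theorem 2). Along bounded submodels, (H2) turns out to imply (H1). The theorem also covers studies in which every grid influence curve has infinite variance.
3. We show that our moment conditions are sharp (Proposition 1).
4. We identify the limit and prove strong convergence for prespecified regimes (Theorem 3) and incremental regimes (Theorem 4), under conditions at the true law alone. A counterexample shows why the randomization condition is needed (Proposition 2).

Section 2 fixes notation and Section 3 defines the parameter. Sections 4 and 5 give the results. Section 6 reviews related work and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminaries

We rescale follow-up to $[0,1]$ and use the following notation.

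1. The treatment $A(t)$ and covariates $L(t)$ have histories $\bar A(t)$ and $\bar L(t)$ in standard Borel spaces. Their law is $\mathbb P$, and $\mathscr F_t=\sigma\{\bar A(t),\bar L(t)\}$. Censoring may be included in $A$. The record at time $0$ is baseline information.
2. The outcome $\nu=\nu(\bar Y)$ is a measurable function of $\bar L$ with $|\nu|\le1$.
3. A partition $\Delta=\{0=t_0<\dots<t_K=1\}$ defines $N=2K+1$ steps. Let $\mathscr K_0$ be trivial and put
$$\mathscr K_{2k}=\mathscr F_{t_{k-1}}\vee\sigma\{\bar A(t_k)\},\qquad \mathscr K_{2k+1}=\mathscr F_{t_k}.$$
Even steps reveal treatment and odd steps reveal covariates. The kernel $\pi_j$ is the conditional law of the history at step $j$ given $\mathscr K_{j-1}$. We write $\pi_jf$ for the integral of $f$.
4. Limits in $\Delta$ are taken as the mesh $|\Delta|\to0$. Suprema range over partitions with mesh below a fixed number.
5. Norms $\|\cdot\|_p$ refer to $\mathbb P$. We put $d_{\rm TV}(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$ and $d_{\rm H}^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$.
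6. A *bounded submodel* with score $s$ is a path $\mathbb P_\theta=(1+s_\theta)\mathbb P$ with $s_\theta/\theta\to s$ in $L^\infty$. Such scores are dense in $L_0^2(\mathbb P)$. A *smooth submodel* is any path that is differentiable in quadratic mean at $\mathbb P_0=\mathbb P$.

## 3 Causal Parameters of Interest

At each treatment step, a regime is specified by a nonnegative kernel $\Gamma_j$. It replaces the newest treatment segment, may depend on the whole history, and does not depend on $\mathbb P$. Put $w_j=\Gamma_j1$, suppose $0<\pi_jw_j<\infty$, and define
$$\mathbb G_j=\frac{\pi_j\Gamma_j}{\pi_jw_j},\qquad T_j=\frac{w_j\pi_j}{\pi_jw_j}.$$
At covariate steps, $\Gamma_j$ is the identity, so $\mathbb G_j=T_j=\pi_j$.

**Definition 1 (Regular regime).** The regime is *regular* if, for some $\kappa\ge1$, we have $T_j\le\kappa(\pi_j+\mathbb G_j)$ at every step of every partition. It is *boundedly tilted* if $\sup w_j\le\kappa\inf w_j$ given each past. Boundedly tilted regimes are regular.

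The following classes are regular with $\kappa=1$, and the first two are boundedly tilted.

- **Prespecified regimes.** Here $\Gamma_j$ is a probability kernel that ignores the natural treatment segment. It may be static or dynamic, deterministic or stochastic.
- **Natural-value regimes.** Here $\Gamma_j$ is any probability kernel. Examples are modified treatment policies, shifts and thresholds (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013).
- **Incremental regimes.** Here $\Gamma_j(o,\cdot)=w_j(o)\delta_o$, so $\mathbb G_j=T_j$. The tilt $w_j$ may be unbounded. Examples are odds multipliers (Kennedy, 2019) and exponential tilts of counting or diffusion increments.

Composing $\mathbb G_1,\dots,\mathbb G_N$ gives a law $\mathbb P_{\mathbb G,\Delta}$ and the grid g-formula
$$\psi_\Delta(\mathbb P)=\int\nu\,d\mathbb P_{\mathbb G,\Delta}.$$
We keep the standing assumptions of Theorem 5 of Ying (2024b). We state positivity on grids, as the grid influence curves there already require.

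**Assumption 1 (Intervenable).** $\mathbb P_{\mathbb G,\Delta}$ converges in total variation to a law $\mathbb P_{\mathbb G}$.

**Assumption 2 (Positivity).** $\mathbb P_{\mathbb G,\Delta}\ll\mathbb P$ for all sufficiently fine $\Delta$.

Thus $Q_\Delta=d\mathbb P_{\mathbb G,\Delta}/d\mathbb P$ converges in $L^1$ to $Q=d\mathbb P_{\mathbb G}/d\mathbb P$. The parameter is $\psi(\mathbb P)=\lim_\Delta\psi_\Delta(\mathbb P)=\mathbb E(Q\nu)$. It equals the counterfactual mean whenever the g-formula identifies that mean. We do not revisit identification.

On a fixed grid, define the weight and g-computation processes by
$$Q_j=\mathbb E(Q_\Delta\mid\mathscr K_j),\qquad H_N=\nu,\qquad H_{j-1}=\mathbb G_jH_j,\qquad h_j=H_j-H_{j-1}.$$
The grid influence curve is
$$D_\Delta=\sum_{j=1}^NQ_{j-1}\xi_j,\qquad \xi_j=\frac{\Gamma_jh_j}{\pi_jw_j}.\tag{1}$$
Since $\pi_j\xi_j=0$ and $\pi_j|\xi_j|\le2$, this is an integrable sum of martingale differences. Ying (2024b) writes $\Xi$ for the uncentered influence curve.

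## 4 The Efficient Influence Curve

### 4.1 An expansion that is uniform over grids

For bounded $s$ with mean zero, put
$$r_\Delta(s)=\psi_\Delta\{(1+s)\mathbb P\}-\psi_\Delta(\mathbb P)-\mathbb E(D_\Delta s).$$
We use two alternative conditions, both imposed at $\mathbb P$ only.

- **(a)** $\sup_\Delta\|D_\Delta\|_p<\infty$ for some $p>1$.
- **(b)** The family $\{Q_\Delta\sqrt{\log^+Q_\Delta}\}_\Delta$ is uniformly integrable.

**Theorem 1 (Uniform expansion).** *Let the regime be regular and let Assumption 2 hold.*

*(i) For $1<p<\infty$ there are $C,\delta_0>0$, depending only on $p$ and $\kappa$, such that*
$$|r_\Delta(s)|\le C(1+\|D_\Delta\|_p)\|s\|_\infty^2\qquad\text{whenever }\|s\|_\infty\le\delta_0.$$

*(ii) Under (b), $\sup_\Delta\sup_{\|s\|_\infty\le\delta}|r_\Delta(s)|=o(\delta)$.*

*(iii) If the regime is boundedly tilted and $\sup_\Delta\|Q_\Delta\|_2<\infty$, then $\|D_\Delta\|_2\le C_\kappa\|Q_\Delta\|_2$. Moreover, along every smooth submodel with score $s$,*
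$$\sup_\Delta|\psi_\Delta(\mathbb P_\theta)-\psi_\Delta(\mathbb P)-\theta\,\mathbb E(D_\Delta s)|=o(\theta).$$
*This holds for any versions of the kernels of $\mathbb P_\theta$.*

No constant depends on the number of time points. Part (iii) requires neither positivity nor moments at the perturbed laws.

### 4.2 Passing to continuous time

Let $\psi^+$ and $\psi^-$ be the upper and lower limits of $\psi_\Delta$. They exist at every law and equal $\psi$ wherever $\psi$ is defined.

**Theorem 2 (Efficient influence curve).** *Let the regime be regular, let Assumptions 1 and 2 hold, and suppose (a) or (b). The following are equivalent:*

1. *$\psi^+(\mathbb P_\theta)-\psi^-(\mathbb P_\theta)=o(\theta)$ along every bounded submodel.*
2. *$D_\Delta$ converges weakly in $L^1(\mathbb P)$ to some $D$.*

*In particular, both hold if $\psi(\mathbb P_\theta)$ is defined for small $\theta$ along bounded submodels. When they hold, every bounded submodel satisfies*
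$$\frac{\partial}{\partial\theta}\psi^\pm(\mathbb P_\theta)\Big|_{0}=\lim_\Delta\frac{\partial}{\partial\theta}\psi_\Delta(\mathbb P_\theta)\Big|_{0}=\mathbb E(Ds).\tag{2}$$
*The parameter is then pathwise differentiable along bounded submodels if and only if $D\in L^2$, in which case $D$ is its EIC. If $\sup_\Delta\|D_\Delta\|_2<\infty$, the convergence is weak in $L^2$. Under the conditions of Theorem 1(iii), (2) holds along every smooth submodel.*

Hypothesis (H2) implies statement 2 and, by the uniform boundedness principle, condition (a). It therefore implies (H1) along bounded submodels. In the other direction, merely stating (H1) presupposes that $\psi(\mathbb P_\theta)$ is defined. For boundedly tilted regimes with $L^2$-bounded weights, that presupposition already gives both (H1) and (H2).

**Example 1 (An EIC where (H2) fails).** A baseline variable has $\mathbb P(J=n)=2^{-n}$ for $n\ge1$. The outcome $\nu$ is an independent fair sign, recorded at time $1/2-1/(J+2)$. At time $1/2$, a binary treatment $A$ is given with probability $2^{-J}$, independently of $\nu$. The regime treats everyone.

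Here $Q_\Delta=2^JA\in L^p$ for $p<2$. By (1), $D_\Delta=Q\nu$ in the strata where the outcome and the treatment share a grid cell, and $D_\Delta=\nu$ in the others. Every grid has infinitely many strata of the first kind, and each contributes $1$ to $\mathbb ED_\Delta^2$. Hence every $D_\Delta$ has infinite variance. Yet $D_\Delta\to\nu$ in $L^1$, so Theorem 2 gives the bounded EIC $D=\nu$.

### 4.3 Sharpness

**Proposition 1.** *Let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing.*

*(i) If $\ell(x)=x^{o(1)}$ as $x\to\infty$, there is a study with $\sup_\Delta\mathbb E\{|D_\Delta|\ell(|D_\Delta|)\}<\infty$.*

*(ii) If $\ell(x)=o(\sqrt{\log x})$, there is a study with $Q_\Delta=Q$ and $\mathbb E\{Q\ell(Q)\}<\infty$.*

*In both studies, treatment is randomized and the regime is "always treat". Assumptions 1 and 2 hold at every law equivalent to $\mathbb P$, and $D_\Delta$ converges in $L^1$. Nevertheless, along some bounded submodel,*
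$$\limsup_{\theta\downarrow0}\{\psi(\mathbb P_\theta)-\psi(\mathbb P)\}/\theta=\infty.$$

Thus the power moment in (a) cannot be replaced by a subpolynomial gain over $L^1$. Likewise, $\sqrt{\log}$ in (b) cannot be replaced by any function of smaller order.

## 5 Understanding the Tangent Space and the Limit

### 5.1 Prespecified regimes

The orthogonal projection onto the covariate scores of a grid is
$$\Pi_\Delta f=\sum_{j\text{ odd}}\{\mathbb E(f\mid\mathscr K_j)-\mathbb E(f\mid\mathscr K_{j-1})\}.$$
For a prespecified regime, (1) reduces to $D_\Delta=\Pi_\Delta(Q_\Delta\nu)$. These projections are not nested under refinement. Randomization nevertheless forces them to converge.

**Assumption 3 (Consistency and sequential randomization).** The potential paths $\bar L_{\bar a}$ are a jointly measurable function of $\bar a$ and a standard Borel variable $U$. The history $\bar L_{\bar a}(t)$ depends on $\bar a$ only through $\bar a(t)$, and $\bar L=\bar L_{\bar A}$. The filtration is right-continuous up to null sets, and
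$$\rho(\Delta)=\sum_{k=1}^K\mathbb E\,d_{\rm H}^2\big[\mathbb P\{d\bar a(t_k)\mid\mathscr F_{t_{k-1}},U\},\ \mathbb P\{d\bar a(t_k)\mid\mathscr F_{t_{k-1}}\}\big]\to0.$$

The $k$th summand is unchanged when the roles of $U$ and $\bar A(t_k)$ are exchanged. When $U$ is the family of potential paths, it is therefore at most $\varepsilon(t_{k-1},t_k-t_{k-1})$, where $\varepsilon$ is the total variation bound in Assumption 1 of Ying (2024b). So $\sup_t\varepsilon(t,\eta)=o(\eta)$ gives $\rho(\Delta)\to0$.

Continuous feedback is allowed. Let $dA=b\,dt+dW$, where $b$ is bounded and $\mathscr F_t$-predictable and $W$ is Brownian for $\sigma(U)\vee\mathscr F_t$. Bounding $d_{\rm H}^2$ by relative entropy and using Girsanov's theorem gives
$$\rho(\Delta)\le\tfrac12\sum_k\int_{t_{k-1}}^{t_k}\mathbb E|b_t-\mathbb E(b_t\mid\mathscr F_{t_{k-1}})|^2dt\to0.$$

**Theorem 3 (Tangent space and strong convergence).** *Under Assumption 3, there is an orthogonal projection $\Pi$, determined by $\mathbb P$, such that $\Pi_\Delta f\to\Pi f$ in $L^2$ for all $f\in L^2$. For $1<r<\infty$, it extends continuously to $L^r$ and the convergence holds there too.*

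*Suppose also that the regime is prespecified, Assumptions 1 and 2 hold, and $\sup_\Delta\|Q_\Delta\|_p<\infty$ for some $p>1$. Then:*

*(i) Assumptions 1 and 2 hold at every law $(1+s)\mathbb P$ with $\|s\|_\infty\le\delta_0(p)$. The model they define has tangent space $L_0^2(\mathbb P)$.*

*(ii) Identity (2) holds with $D=\Pi\{Q\nu(\bar Y)\}$, and $D_\Delta\to D$ in $L^r$ for $1\le r<p$.*

*(iii) If $Q_\Delta\to Q$ in $L^2$, then $D_\Delta\to D$ in $L^2$. The grid efficiency bounds then converge to the continuous-time bound.*

The EIC is thus the projection of the weighted outcome onto the covariate scores, as in the coarsened-data theory of Robins and Rotnitzky (1992). Here the covariates need not be semimartingales or have finitely many jumps.

As printed, the randomization assumption of Ying (2024b) asks only that $\int\varepsilon(t,\eta)\,dt\to0$. That is too weak for these conclusions.

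**Proposition 2.** *There is a study with a prespecified regime and $Q_\Delta\equiv1$ that satisfies Assumption 3 with $\rho(\Delta)\le1$ in place of $\rho(\Delta)\to0$. It has $\int\varepsilon(t,\eta)\,dt=O(\eta)$. In this study $D_\Delta$ has no weak limit, and the model defined by Assumptions 1 and 2 has a tangent space strictly smaller than $L_0^2(\mathbb P)$.*

### 5.2 Incremental regimes

Let $Q(t)=\mathbb E(Q\mid\mathscr F_t)$ and $H(t)=\mathbb E(Q\nu\mid\mathscr F_t)/Q(t)$, taking càdlàg versions of the two martingales and $0/0=0$.

**Theorem 4 (Closed form).** *Let the regime be incremental, let Assumptions 1 and 2 hold, and let the filtration be right-continuous up to null sets. Then $\|D_\Delta\|_2\le2\|Q_\Delta\|_2$. If $Q_\Delta\to Q$ in $L^2$, then $D_\Delta$ converges in $L^2$ to*
$$D=Q\nu(\bar Y)-\psi(\mathbb P)-\int_0^1H(t-)\,dQ(t),$$
*and (2) holds.*

The stochastic integral accounts for the dependence of the regime on the unknown treatment mechanism. The same formula applies to discrete, jump and diffusion treatments.

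## 6 Related Work

### 6.1 Non-functional longitudinal data

On a fixed grid, influence curves of the form (1) are known for incremental interventions (Kennedy, 2019), modified treatment policies (Díaz et al., 2023) and natural stochastic policies in reinforcement learning (Kallus and Uehara, 2020). We claim no novelty for (1) itself.

For counting processes, Rytgaard et al. (2022) derive the EIC from a product-integral likelihood. Rytgaard and van der Laan (2025) treat intensity scaling, and Zhao et al. (2026) treat incremental effects of the time to treatment. Ryalen et al. (2026) establish identification for marked point processes. These works rely on finitely many events per subject, which our results do not require.

### 6.2 Functional longitudinal data

Sun and Crawford (2022) and Ying (2024a, 2025) study identification. The closest work is Ying (2024b), from which we take the framework and the idea of obtaining the EIC as a limit over grids.

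| | Ying (2024b) | This paper |
|---|---|---|
| Interchange of limit and derivative | Assumed | Proved under sharp moment conditions |
| Weak convergence of influence curves | Assumed | Proved |
| Strong convergence | Assumed in the appendix | Proved for prespecified and incremental regimes |
| Intervenability of nearby laws | Presupposed in (H1) | Proved for prespecified regimes |

### 6.3 Probabilistic tools

Lemma 1 is a variant of the Hellinger-process bounds of Kabanov et al. (1986). Lemma 2 uses standard ideas from BMO martingale theory (Kazamaki, 1994). The entropy sum in the proof of Theorem 3 resembles the partition construction of directed information by Weissman et al. (2013). Proposition 2 uses the familiar failure of joins and intersections of $\sigma$-fields to commute (von Weizsäcker, 1983).

## 7 Discussion

### 7.1 Summary

For regular regimes, the interchange of differentiation and grid refinement follows from moment conditions, and those conditions are sharp. The EIC is a projection for prespecified regimes and has a stochastic integral form for incremental regimes.

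Some restriction on how a regime depends on $\mathbb P$ is unavoidable. Take one binary treatment with $\mathbb P_\theta(A=1)=1/2+\theta$ and $\nu=A$. On a grid with $K$ cells, treat with probability $1/2+\sin(K\theta)/(4K)$. The limit is constant in $\theta$, but every grid derivative at zero is $1/4$.

### 7.2 Future directions

- For general natural-value regimes we obtain only weak convergence, and statement 1 of Theorem 2 must still be supplied. An analogue of Theorem 3 remains to be found.
- For unbounded tilts, (2) is proved only along bounded submodels.
- We do not construct estimators that attain the bound.

## Appendix: Proofs

### A.1 Martingale tools

Besides the inequalities of Doob and Ville, we use the following facts. Here $n_j$ denotes martingale differences.

- **Energy inequality** (Garsia, 1973). If $W$ is adapted and increasing, $W_0=0$, and $\mathbb E(W_N-W_{j-1}\mid\mathscr K_j)\le c$ for all $j$, then $\mathbb EW_N^n\le n!\,c^n$.
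- **Burkholder (1966).** For $1<r<\infty$, the norms $\|\sum n_j\|_r$ and $\|(\sum n_j^2)^{1/2}\|_r$ are equivalent, with constants depending only on $r$.
- **Burkholder and Gundy (1970).** $\mathbb E|\sum n_j|\le C\,\mathbb E\{\sum\mathbb E(n_j^2\mid\mathscr K_{j-1})\}^{1/2}$ for a universal $C$.

**Lemma 1.** *Let $\mu,\mu'$ be composed of kernels $\mu_j,\mu_j'$, $j\le N$. Put $\eta_j=d_{\rm H}^2(\mu_j,\mu_j')$ and $\eta=\sum\eta_j$. Let $y_j^2$ be the $\mu$-density of the absolutely continuous part of $\mu'$ on the first $j$ steps. For $0<x\le1$,*
$$\mu(\max_j|y_j-1|>x)\le36\,\mathbb E_\mu\{(\eta/x^2)\wedge1\}.$$
*Moreover,*
$$d_{\rm TV}(\mu,\mu')\le144\,\mathbb E_\mu(\sqrt\eta\wedge1),\qquad \mathbb E_\mu(\eta\wedge1)\le10\,d_{\rm H}^2(\mu,\mu').$$

*Proof.* We have $y_j=y_{j-1}(1-\eta_j+n_j)$, where $n_j$ is a $\mu$-martingale difference with conditional variance at most $2\eta_j$.

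Let $\sigma$ be the first $j$ with $|y_j-1|>x$. Let $M$ be the sum of $y_{j-1}n_j$ over those $j\le\sigma\wedge N$ for which $\sum_{i\le j}\eta_i\le x^2/4$. Then $\mathbb E_\mu M^2\le8\mathbb E_\mu(\eta\wedge x^2/4)$. On $\{\sigma\le N,\ \eta\le x^2/4\}$ we have $|M|>x-2\eta\ge x/2$. Chebyshev's inequality gives the first bound.

Next, $d_{\rm TV}=\mathbb E_\mu(1-y_N^2)^+\le2\mathbb E_\mu(1-y_N)^+$. Integrating the first bound over $x\in(0,1)$ gives the second.

Finally, $d_{\rm H}^2=1-\mathbb E_\mu y_N=\mathbb E_\mu\sum y_{j-1}\eta_j$. Every stopping time $\tau\le N$ satisfies $\mathbb E_\mu(1-y_\tau)^2\le2(1-\mathbb E_\mu y_\tau)\le2d_{\rm H}^2$. Hence $\mu(\min y_j\le1/2)\le8d_{\rm H}^2$. Off this event, $\eta\le2\sum y_{j-1}\eta_j$. ∎

### A.2 Perturbing the g-formula

Fix $\Delta$, and abbreviate $\mathbb P_{\mathbb G,\Delta}$ and its expectation to $\mathbb P_*$ and $\mathbb E_*$. Let $\mathbb Es=0$ and $\|s\|_\infty\le\delta\le1/4$. Put $S_j=\mathbb E(s\mid\mathscr K_j)$ and $d_j=S_j-S_{j-1}$. The law $\mathbb P'=(1+s)\mathbb P$ has kernels $\pi_j'=(1+S_j)\pi_j/(1+S_{j-1})$.

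Given the past, draw $(a,b)$ from $\pi_j(da)\Gamma_j(a,db)/\pi_jw_j$. Its marginals are $T_j$ and $\mathbb G_j$. Let $m_j(b)$ be the conditional mean of $S_j(a)-T_jS_j$ given $b$, and let $c_j=1/(1+T_jS_j)$. Substitution in the definition of the regime gives $\mathbb G_j'=(1+c_jm_j)\mathbb G_j$. Hence
$$\mathbb P'_{\mathbb G,\Delta}=R_N\mathbb P_*,\qquad R_j=\prod_{i\le j}(1+c_im_i).$$
Here $\mathbb G_jm_j=0$, $|m_j|\le2\delta$ and $|c_j-1|\le4\delta/3$. Jensen's inequality and regularity give
$$\mathbb G_jm_j^2\le\operatorname{Var}_{T_j}(S_j)\le\min\{\delta^2,\ \kappa(\pi_j+\mathbb G_j)d_j^2\}.\tag{3}$$

Since $\pi_j\xi_j=0$, we have $\mathbb G_j(h_jm_j)=\pi_j(\xi_jd_j)$. Thus, for bounded predictable $f_j$,
$$\mathbb E_*\Big(\nu\sum f_jm_j\Big)=\sum\mathbb E(f_jQ_{j-1}\xi_jd_j)=\mathbb E\Big(D_\Delta\sum f_jd_j\Big).\tag{4}$$
Taking $f_j=1$ and telescoping $R_N$ gives
$$r_\Delta(s)=\mathbb E_*\Big(\nu\sum e_jm_j\Big),\qquad \sum e_jm_j=R_N-1-\sum m_j,\qquad e_j=R_{j-1}c_j-1.\tag{5}$$

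Define
$$W_j=\delta^{-2}\sum_{i\le j}(d_i^2+\pi_id_i^2),\qquad V_j=\delta^{-2}\sum_{i\le j}\mathbb G_im_i^2,\qquad X_j=V_j+\delta^{-1}|\log R_j|.$$
The increments of $W$ lie in $[0,5]$ and those of $V$ lie in $[0,1]$. Also,
$$|e_j|\le2\delta(1+X_{j-1})e^{\delta X_{j-1}}.\tag{6}$$

The process $W$ is controlled under $\mathbb P$, whereas $R$ is a martingale under $\mathbb P_*$. The next lemma combines these facts on the common part of the two measures.

**Lemma 2.** *We have $\mathbb Ee^{W_N/14}\le2$. Put $X^+=\max_jX_j\mathbf 1(Q_j\ge1)$ and $X^-=\max_jX_j\mathbf 1(Q_j<1)$. There are $c,C>0$, depending only on $\kappa$, such that for $x\ge0$,*
$$\mathbb P(X^+>x)+\mathbb P_*(X^->x)\le Ce^{-cx},$$
$$\mathbb P_*(V_N>x)\le\mathbb P_*(Q_\Delta>e^{cx/2})+Ce^{-cx/2}.$$

*Proof.* We have $\mathbb E(W_N-W_{j-1}\mid\mathscr K_j)\le5+2\delta^{-2}\operatorname{Var}(s\mid\mathscr K_j)\le7$. The energy inequality gives the first assertion.

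Let $v_j=V_j-V_{j-1}$. By (3), $\mathbb G_j(W_j-W_{j-1})\ge v_j/\kappa$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process
$$\exp\{V_j/(10\kappa)-W_j/5\}$$
is a $\mathbb P_*$-supermartingale.

We also have $|c_jm_j|\le8\delta/3\le2/3$. Taylor's formula therefore gives $\mathbb G_j(1+c_jm_j)^{\pm1/\delta}\le1+Cv_j$. So the two processes $R_j^{\pm1/\delta}e^{-CV_j}$ are $\mathbb P_*$-supermartingales as well.

Applying Ville's inequality to all three yields a constant $C_1=C_1(\kappa)$ with
$$\mathbb P_*\{X_j>C_1(W_j+x)\text{ for some }j\}\le3e^{-x}.$$
For any stopping time $\sigma\le N$, the measure $(Q_\sigma\wedge1)\mathbb P$ is dominated on $\mathscr K_\sigma$ by both $\mathbb P$ and $\mathbb P_*$. Splitting according to whether $W_\sigma>x$ gives
$$\mathbb E(Q_\sigma\wedge1;\ X_\sigma>2C_1x)\le2e^{-x/14}+3e^{-x}.$$

To bound $X^+$, stop at the first $j$ with $Q_j\ge1$ and $X_j>2C_1x$. To bound $X^-$, stop at the first $j$ with $Q_j<1$ and $X_j>2C_1x$. For the last assertion, take $\sigma=N$ and use $Q_\Delta\le u(Q_\Delta\wedge1)$ on $\{Q_\Delta\le u\}$, where $u=e^{cx/2}$. ∎

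### A.3 Proof of Theorem 1

**Part (i).** Let $q=p/(p-1)$, and take $\delta\le\min\{1/4,\ c/(4q)\}$. Split the sum in (5) according to whether $Q_{j-1}\ge1$.

For the terms with $Q_{j-1}\ge1$, apply (4), Hölder's inequality and Burkholder's inequality. By (6), their contribution is at most
$$C\delta^2\|D_\Delta\|_p\,\|(1+X^+)e^{\delta X^+}\|_{2q}\,\|W_N^{1/2}\|_{2q}\le C\delta^2\|D_\Delta\|_p.$$

For the other terms, apply Cauchy–Schwarz under $\mathbb P_*$. Considering the last $j$ with $Q_{j-1}<1$ shows that $\sum_jv_j\mathbf 1(Q_{j-1}<1)\le1+X^-$. Their contribution is therefore at most
$$2\delta^2\big[\mathbb E_*\{(1+X^-)^3e^{2\delta X^-}\}\big]^{1/2}\le C\delta^2.$$
Both final inequalities use Lemma 2.

**Part (ii).** Condition (b) and the last bound of Lemma 2 show that $\sqrt{V_N}$ is uniformly integrable under $\mathbb P_*$, uniformly in $\Delta$, $\delta$ and $s$. All $o(\cdot)$ terms below are uniform in $\Delta$ and $s$.

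Fix $\epsilon\in(0,1]$ and take $\delta\le\epsilon$. Let $B=\{\max_j|\sqrt{R_j}-1|>\epsilon\}$. Let $\sigma$ be the first step at which this threshold is crossed, with $\sigma=N$ off $B$. Since $d_{\rm H}^2(\mathbb G_j,\mathbb G_j')\le\delta^2v_j$, Lemma 1 gives
$$\mathbb P_*(B)\le36\epsilon^{-2}\delta\,\mathbb E_*\big[\sqrt{V_N}\,\{(\delta\sqrt{V_N})\wedge1\}\big]=o(\delta).$$
We have $R_\sigma\le7$, so
$$\mathbb E_*(R_N;B)=\mathbb E_*(R_\sigma;B)=o(\delta).\tag{7}$$

Now write
$$R_N-1-\sum m_j=\sum_{j\le\sigma}e_jm_j+(R_N-R_\sigma)-\sum_{j>\sigma}m_j.$$
We bound the three terms in $L^1(\mathbb P_*)$.

- For $j\le\sigma$ we have $|e_j|\le6\epsilon$. By the Burkholder–Gundy inequality, the first term is at most $C\epsilon\delta\,\mathbb E_*\sqrt{V_N}$.
- The second term vanishes off $B$ and is $o(\delta)$ by (7).
- The third term is at most $C\delta\,\mathbb E_*(\sqrt{V_N};B)=o(\delta)$.

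Use (5), and let $\delta\to0$ and then $\epsilon\to0$.

**Part (iii).** Condition (b) holds here. Let $\mathbb P'=(1+s)\mathbb P$ as above, and let $\mathbb P''$ be any law.

For nonzero $f,g$ in a Hilbert space, $\big\|f/\|f\|-g/\|g\|\big\|\le2\|f-g\|/\|f\|$. Applied to square roots of densities, this gives $d_{\rm H}^2(T_j',T_j'')\le4\kappa\,d_{\rm H}^2(\pi_j',\pi_j'')$. The same bound holds for $\mathbb G_j',\mathbb G_j''$, which are the images of $T_j',T_j''$ under the probability kernel $\Gamma_j/w_j$.

Put $\eta=\sum d_{\rm H}^2(\pi_j',\pi_j'')$. By Lemma 1,
$$\begin{aligned}
|\psi_\Delta(\mathbb P'')-\psi_\Delta(\mathbb P')|
&\le C\,\mathbb E_*\{R_N(\sqrt\eta\wedge1)\}\\
&\le4C\|Q_\Delta\|_2\{\mathbb E(\eta\wedge1)\}^{1/2}+C\,\mathbb E_*(R_N;R_N>4)\\
&\le C'\|Q_\Delta\|_2\,d_{\rm H}(\mathbb P',\mathbb P'')+o(\delta).
\end{aligned}\tag{8}$$
The last line uses $\mathbb P\le\frac43\mathbb P'$, the third bound of Lemma 1, and (7) with $\epsilon=1$. The $o(\delta)$ term is zero when $s=0$.

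First take $\mathbb P'=\mathbb P$ and $\mathbb P''=(1+\theta u)\mathbb P$, with $u$ bounded and centered. Letting $\theta\to0$ gives $|\mathbb E(D_\Delta u)|\le C\|Q_\Delta\|_2\|u\|_2$. This proves the norm bound.

Next let $\mathbb P_\theta$ be smooth with score $s$. Apply (8) to $\mathbb P'=(1+\theta u)\mathbb P$ and $\mathbb P''=\mathbb P_\theta$, whose Hellinger distance is $|\theta|\,\|s-u\|_2/\sqrt8+o(\theta)$. Together with part (ii) and the norm bound, this gives
$$\limsup_{\theta\to0}\sup_\Delta|\theta|^{-1}|\psi_\Delta(\mathbb P_\theta)-\psi_\Delta(\mathbb P)-\theta\,\mathbb E(D_\Delta s)|\le C\|s-u\|_2.$$
Let $u\to s$ in $L^2$. ∎

### A.4 Proof of Theorem 2

Apply Theorem 1(i) or (ii) at a fixed small $\delta$. Since $|\psi_\Delta|\le1$, duality gives $\sup_\Delta\|D_\Delta\|_1<\infty$. Consequently, along each bounded submodel,
$$\psi_\Delta(\mathbb P_\theta)=\psi_\Delta(\mathbb P)+\theta\,\mathbb E(D_\Delta s)+o(\theta)$$
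uniformly in $\Delta$. Taking upper and lower limits gives
$$\psi^+(\mathbb P_\theta)-\psi^-(\mathbb P_\theta)=|\theta|\Big\{\limsup_\Delta\mathbb E(D_\Delta s)-\liminf_\Delta\mathbb E(D_\Delta s)\Big\}+o(\theta).\tag{9}$$

Thus statement 1 holds exactly when $\mathbb E(D_\Delta s)$ converges for every bounded $s$. The space $L^1$ is weakly sequentially complete, and interlacing two sequences of partitions shows that their weak limits agree. This proves the equivalence, and the expansion then gives (2).

A centered $L^2$ function represents $s\mapsto\mathbb E(Ds)$ on bounded scores only if it equals $D$. This proves the assertions about differentiability and efficiency. A family that is bounded in $L^2$ and converges weakly in $L^1$ converges weakly in $L^2$. For smooth submodels, combine this fact with Theorem 1(iii). ∎

### A.5 Proof of Proposition 1

Give baseline stratum $m\ge1$ probability $p_m$. Put any remaining mass in a stratum with no events and outcome zero.

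In stratum $m$, observe $\zeta_1,A_1,\dots,\zeta_{n_m},A_{n_m}$ in this order at distinct fixed times. The $\zeta_i$ are fair signs, the $A_i$ are fair binary treatments, and all are independent. Set
$$Z=\sum_i\zeta_i,\qquad \nu=\mathbf 1(Z\ge a_m\sqrt{n_m}).$$
The parameters will satisfy
$$a_m\ge m+1,\qquad \theta_m=4a_m/\sqrt{n_m},\qquad p_m=m\theta_m\le2^{-m}.$$

Under "always treat", $Q_\Delta=2^{n_m}\prod A_i$ on stratum $m$. At any equivalent law, the grid g-formula within a stratum is constant once the grid separates its events. Hence Assumptions 1 and 2 hold at all such laws.

*Convergence of the influence curves.* Write $D_\Delta=H_1-\psi+D_\Delta'$. The term $D'_\Delta$ is a sum of increments of the Doob martingale of $\nu$ in the signs, multiplied by independent weights of mean one. Because $\nu$ is increasing in the signs, the increment at $\zeta_i$ has mean absolute value $\mathbb E(\nu\zeta_i\mid m)$. By Cauchy–Schwarz and Hoeffding's inequality,
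$$\mathbb E(|D_\Delta'|\mid m)\le\mathbb E(\nu Z\mid m)\le\sqrt{n_m}\,e^{-a_m^2/4}.\tag{10}$$
Multiplying by $p_m$ gives the summable sequence $4ma_me^{-a_m^2/4}$. Since $D_\Delta$ is eventually constant on each stratum, it converges in $L^1$.

*Failure of differentiability.* Let $s=\zeta_i$ if $i$ is the first index with $A_i=0$, and let $s=0$ if there is no such index. Under $(1+\theta s)\mathbb P$, given the past and $A_1=\dots=A_{i-1}=1$, the sign $\zeta_i$ has mean $\theta/2$. The target law therefore has independent signs with mean $\theta/2$, and the stratum probabilities are unchanged.

By Chebyshev's inequality, the target mean in stratum $m$ is at most $1/4$ at $\theta=0$ and at least $3/4$ at $\theta=\theta_m$. In every other stratum it is nondecreasing in $\theta$. Hence
$$\{\psi(\mathbb P_{\theta_m})-\psi(\mathbb P)\}/\theta_m\ge m/2,\qquad\theta_m\to0.$$

*Choice of parameters.* For (ii), take $a_m=m+1$. Choose $n_m$ so large that
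$$p_m\ell(2^{n_m})=4m(m+1)\ell(2^{n_m})/\sqrt{n_m}\le2^{-m}.$$
Then $\mathbb E\{Q\ell(Q)\}<\infty$.

For (i), take $p_m=2^{-m}$, so that $a_m=2^{-m}\sqrt{n_m}/(4m)$. Since $\ell(4^n)=e^{o(n)}$, we can choose $n_m$ with $a_m\ge m+1$ and $\ell(4^{n_m})\sqrt{n_m}\,e^{-a_m^2/4}\le1$. On stratum $m$ we have $|D_\Delta|\le1+n_m2^{n_m}\le4^{n_m}$, and therefore
$$|D_\Delta|\ell(|D_\Delta|)\le2\ell(2)+2\ell(4^{n_m})|D_\Delta'|.$$
Now apply (10). ∎

### A.6 Proof of Theorem 3

Fix a centered $s$ with $\|s\|_\infty\le\delta$, where $\delta$ is small. Define
$$R_\Delta=\prod_{j\text{ odd}}\frac{1+S_j}{1+S_{j-1}},\qquad B_\Delta=\prod_{j\text{ even}}\frac{1+S_j}{1+S_{j-1}},$$
so that $R_\Delta B_\Delta=1+s$.

Apply Section A.2 to the prespecified regime that uses the treatment kernels of $\mathbb P$. Its weight is $1$, and $R_N=R_\Delta$. Lemma 2, (5) and (6) give, for each $1\le r<\infty$ and $\delta\le\delta_0(r)$,
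$$\|R_\Delta\|_r+\|B_\Delta\|_r\le C_r,\qquad \|R_\Delta-1-\Pi_\Delta s\|_2\le C\delta^2.\tag{11}$$
The moment bounds also hold for the analogous products under any other law $\tilde{\mathbb P}$. Indeed, replacing $s$ by $(s-\tilde{\mathbb E}s)/(1+\tilde{\mathbb E}s)$ leaves all the ratios unchanged.

**Step 1: removing feedback within cells.** Fix $\Delta$. Draw $\{U,A(0)\}$ from its original law. Draw each successive treatment segment from $\mathbb P\{d\bar a(t_k)\mid\mathscr F_{t_{k-1}}\}$, and compute the covariates from $(\bar A,U)$. Call the resulting observed law $\tilde{\mathbb P}$. Lemma 1, applied to the joint laws of $(U,\bar A)$, gives
$$\epsilon:=d_{\rm TV}(\mathbb P,\tilde{\mathbb P})\le144\sqrt{\rho(\Delta)}.$$

In this construction, $\bar A(t_k)$ is independent of $U$ given $\mathscr F_{t_{k-1}}$. For $t\in[t_{k-1},t_k]$, it is therefore independent of $\mathscr F_t$ given $\mathscr F_{t_{k-1}}$ and $\bar A(t)$.

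Use tildes for quantities computed under $\tilde{\mathbb P}$, and let $\gamma_k$ be the $k$th factor of $\tilde B_\Delta$. By the preceding independence, $\tilde{\mathbb E}(\gamma_k\mid\mathscr F_t)$ is a function of $\mathscr F_{t_{k-1}}$ and $\bar A(t)$. Telescope this martingale over a refinement $\Delta'\supset\Delta$. This expresses $\tilde B_\Delta$ as a product of factors at the even steps of $\Delta'$, each with conditional mean one. The factors of $\tilde R_{\Delta'}$ occupy the odd steps and also have conditional mean one. Hence
$$\tilde{\mathbb E}(\tilde B_\Delta\tilde R_{\Delta'})=1.\tag{12}$$

**Step 2: transferring (12) to $\mathbb P$.** Let $\mu=(\mathbb P+\tilde{\mathbb P})/2$ and $z=d\mathbb P/d\mu-1$. Then $|z|\le1$ and $\mathbb E_\mu z^2\le\epsilon$. On an arbitrary grid, let
$$(a_j,b_j,z_j)=\mathbb E_\mu\{(s,sz,z)\mid\mathscr K_j\},\qquad\beta_j=(b_j,z_j),\qquad\beta^*=\max_j|\beta_j|.$$
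Doob's inequality gives $\mathbb E_\mu(\beta^*)^2\le C\epsilon$. On $\{\beta^*\le1/4\}$, Bayes' formula gives
$$\log\frac{1+S_j}{1+\tilde S_j}=\varphi(a_j,b_j,z_j),\qquad\varphi(a,b,z)=\log\frac{(1+a+b+z)(1-z)}{(1+a-b-z)(1+z)}.$$

Multiply $\varphi$ by a smooth cutoff that equals one on $[-1/4,1/4]^3$, so that it becomes smooth and compactly supported. Since $\varphi(a,0,0)=0$, we have $|\partial_a\varphi|+|\partial_a^2\varphi|\le C(|b|+|z|)$.

Sum the Taylor expansions of the increments of $\varphi$ over either the odd or the even steps. Write $[a]$ and $[\beta]$ for the sums of squared increments over all steps. Under $\mu$, the linear terms form a martingale with $L^2$ norm at most
$$C\|\beta^*[a]^{1/2}\|_{L^2(\mu)}+C\|[\beta]^{1/2}\|_{L^2(\mu)}\le C\epsilon^{1/4}.$$
The remainders have expected absolute sum at most
$$C\,\mathbb E_\mu\big(\beta^*[a]+[a]^{1/2}[\beta]^{1/2}+[\beta]\big)\le C\epsilon^{1/2}.$$
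Here we used the boundedness of $a$ and $\beta$, and Burkholder's bound $\mathbb E_\mu[a]^2\le C$.

Apply these estimates on $\Delta$ and on $\Delta'$. They show that $\log(B_\Delta R_{\Delta'})-\log(\tilde B_\Delta\tilde R_{\Delta'})\to0$ in $\mu$-probability, uniformly over $\Delta'\supset\Delta$. By (11), each product has a bounded second moment under its own law. Truncation and (12) now give
$$\omega(\Delta):=\sup_{\Delta'\supset\Delta}|\mathbb E(B_\Delta R_{\Delta'})-1|\to0.$$

**Step 3: an almost monotone entropy.** Put $I(\Delta)=\mathbb E\{(1+s)\log B_\Delta\}$ and $g(x)=x-1-\log x\ge0$. For $\Delta'\supset\Delta$, the identity $(1+s)/B_{\Delta'}=R_{\Delta'}$ gives
$$0\le\mathbb E\{(1+s)g(B_\Delta/B_{\Delta'})\}\le I(\Delta')-I(\Delta)+\omega(\Delta).\tag{13}$$

For a $\sigma$-field $\mathscr K$, let $\Phi(\mathscr K)=\mathbb E[(1+s)\log\{1+\mathbb E(s\mid\mathscr K)\}]$. By Jensen's inequality, $\Phi$ increases with $\mathscr K$. Also,
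$$I(\Delta)=\sum_k\{\Phi(\mathscr K_{2k})-\Phi(\mathscr K_{2k-1})\}\in[0,\log(1+\delta)].$$
Inserting a point $t$ into a cell $(u,v]$ changes $I$ by
$$\Phi\{\mathscr F_u\vee\bar A(t)\}-\Phi\{\mathscr F_u\vee\bar A(v)\}+\Phi\{\mathscr F_t\vee\bar A(v)\}-\Phi(\mathscr F_t)\le\Phi(\mathscr F_v)-\Phi(\mathscr F_t).$$
The right side tends to zero as $v\downarrow t$, by right-continuity and backward martingale convergence. For fixed $\Delta$, (13) therefore gives
$$\liminf_{\Delta''}I(\Delta'')\ge\liminf_{\Delta''}I(\Delta''\cup\Delta)\ge I(\Delta)-\omega(\Delta).$$
Taking the upper limit over $\Delta$ shows that $I$ converges.

Now apply (13) to two fine partitions and their union. It follows that $\log B_\Delta$, and hence $\log R_\Delta$, is Cauchy in probability. By (11), $R_\Delta$ converges to some $R$ in any prescribed $L^r$, provided $\delta$ is small enough.

**Step 4: conclusions.** Apply (11) and Step 3 to $\theta s$, for any bounded centered $s$. They give
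$$\limsup_{\Delta,\Delta'}\|\Pi_\Delta s-\Pi_{\Delta'}s\|_2\le C\theta\|s\|_\infty^2$$
for all small $\theta>0$. Hence $\Pi_\Delta s$ converges. By density, $\Pi_\Delta$ converges strongly on $L^2$, and a strong limit of orthogonal projections is an orthogonal projection. Burkholder's inequality bounds $\Pi_\Delta$ on every $L^r$, $1<r<\infty$, uniformly in $\Delta$. Interpolation and density give convergence in those spaces.

For a prespecified regime, the grid target law at $(1+s)\mathbb P$ is $Q_\Delta R_\Delta\mathbb P$. We have $Q_\Delta\to Q$ in $L^r$ for $1\le r<p$. Hölder's inequality then gives $Q_\Delta R_\Delta\to QR$ in $L^1$ for small $\delta$. This proves (i).

Finally, $D_\Delta=\Pi_\Delta(Q_\Delta\nu)$ converges as stated in (ii) and (iii). Condition (b) holds, so Theorem 2 gives (2). ∎

### A.7 Proof of Proposition 2

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent fair signs. Put $u_n=1/2-4^{-n}$ and $v_n=1/2+4^{-n}$, and define
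$$L(t)=\Big(\sum_n3^{-n}\zeta_n\mathbf 1(t\ge u_n),\ \zeta\mathbf 1(t\ge1/2)\Big),\qquad A(t)=\sum_n3^{-n}\zeta\zeta_n\mathbf 1(t\ge v_n).$$
Set $\bar L_{\bar a}=U=\bar L$ and $\nu=\zeta$. Prespecify the regime to use the treatment kernels of this fixed law $\mathbb P$, so that $Q_\Delta=1$.

The filtration is right-continuous. Treatment vanishes through time $1/2$, and $U$ is known from that time on. Thus randomization is exact on $(t,t+\eta]$ unless $t<1/2<t+\eta$. This gives $\rho(\Delta)\le1$ and permits $\int\varepsilon(t,\eta)\,dt=O(\eta)$.

If $(u_n,v_n]$ is a cell of $\Delta$, its treatment step reveals $\zeta\zeta_n$ when $\zeta_n$ is already known. Hence $D_\Delta=\Pi_\Delta\zeta=0$.

If instead $(u_n,v_{n+1}]$ is a cell, the information at its treatment step is generated by $\zeta_1,\dots,\zeta_n$ and $\{\zeta\zeta_m:m>n\}$. This is independent of $\zeta$, so $D_\Delta=\zeta$.

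Both kinds of partition have arbitrarily small mesh, so there is no weak limit. By Theorem 1(iii), (9) holds along every smooth submodel. If Assumption 1 holds along such a submodel, its score must therefore satisfy $\mathbb E(\zeta s)=0$. ∎

### A.8 Proof of Theorem 4

For an incremental regime, $Q_{j-1}\xi_j=Q_jh_j$. The process $Q_j$ changes only at treatment steps. Write $Q_\Delta(t_k)=Q_{2k+1}$ and $H_\Delta(t_k)=H_{2k+1}$. Summation by parts in (1) gives
$$D_\Delta=Q_\Delta\nu-\psi_\Delta(\mathbb P)-\sum_kH_\Delta(t_{k-1})\{Q_\Delta(t_k)-Q_\Delta(t_{k-1})\}.$$
Since $|H_\Delta|\le1$, orthogonality of martingale increments gives $\|D_\Delta\|_2\le2\|Q_\Delta\|_2$. For the same reason, replacing the increments of $Q_\Delta(\cdot)$ by those of $Q(\cdot)$ changes the sum by at most $\|Q_\Delta-Q\|_2$ in $L^2$.

Take any sequence of partitions with mesh tending to zero. By Doob's inequality, along a subsequence the martingales $\mathbb E(Q_\Delta\mid\mathscr F_t)$ and $\mathbb E(Q_\Delta\nu\mid\mathscr F_t)$ converge uniformly in $t$, almost surely. The predictable process equal to $H_\Delta(t_{k-1})$ on $(t_{k-1},t_k]$ therefore converges to $H(t-)$ wherever $Q(t-)>0$.

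A nonnegative martingale stays at zero once it or its left limit reaches zero. Hence the quadratic variation of $Q(\cdot)$ does not charge $\{t:Q(t-)=0\}$. The Itô isometry and dominated convergence give convergence of the sum to $\int_0^1H(t-)\,dQ(t)$ in $L^2$. Every sequence has such a subsequence, so the full limit follows. Theorem 2 gives (2). ∎
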